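# POLYNOMIAL BLACK-BOX REDUCTION OF CONCAVE PROGRAMS NEEDS SUBPROBLEMS NEARLY QUADRATIC IN THE COMBINATORIAL DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reduction method solves a concave program through subproblems that each retain only some of its $m$ constraints. Suppose that every subproblem has a unique solution, determined by at most $d$ of its constraints. Clarkson's method then needs an expected $O(d\log m)$ subproblems of at most $6d^2$ constraints each. We show that, if the number of subproblems is to remain polynomial, this size cannot be lowered by more than a factor of order $\log^3 d$. For $d\le s\le cd^2/\log^3 d$, with $c$ an absolute constant, every randomized method that learns about the program only by solving subproblems with at most $s$ constraints needs $2^{\Omega((d^2/s)^{1/3})}$ of them in the worst case. Conversely, an expected $d^{O(d^2/s)}\log m$ suffice when $5d\le s\le d^2$. One consequence is that LP-type problems require $2^{\Omega(d^{1/3})}$ primitive operations in the worst case. The hard programs are degenerate and have about as many variables as constraints, so the lower bound concerns $d$ and not the number of variables.

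---

This paper asks how small the subproblems of a reduction method can be made before their number gets out of hand. Geoffrion [11] raised the question for his procedure, which alternately adds violated constraints and deletes slack ones. Adding few constraints makes each subproblem easy, while adding many should make the subproblems few. He proved finite termination and left the best compromise open.

The standard answer is due to Clarkson [3], whose method was extended to convex programs by Adler and Shamir [1]. Its analysis uses a single parameter, the combinatorial dimension $d$, and so applies to all LP-type problems in the sense of Sharir and Welzl [17]; see [8, 9]. Its subproblems have order $d^2$ constraints, although some $d$ constraints always suffice to determine the solution. We prove that, in this generality, nearly all of the excess is necessary.

The lower bounds known to us concern particular algorithms or much weaker operations. Matoušek [12] treats one subexponential algorithm. Gärtner [7] treats deterministic algorithms with an improvement oracle. For unique sink orientations of the $d$-cube there are the polynomial bounds of [2, 16], and a recent preprint [5] obtains a superpolynomial bound for randomized algorithms in the acyclic case. In those works a query evaluates one vertex. The associated problem has only $2d$ constraints, so they give no information about subproblems of size $2d$ or more.

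Section I defines reduction methods and gives the upper bound. Section II proves the lower bound. Section III applies it to LP-type algorithms and to rules for discarding constraints, and shows that little is gained by making the subproblems polynomially larger than Clarkson's. The final section states the limits of the result.

## I. REDUCTION METHODS

Let $f$ and $g_e$, $e\in M$, be concave functions on a convex set $X\subseteq R^n$, where $|M|=m$. The program and its subproblems are

$$(P)\qquad \text{Maximize}_{x\in X}\ f(x)\ \text{ subject to }\ g_e(x)\ge0,\quad e\in M,$$

$$(P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\ \text{ subject to }\ g_e(x)\ge0,\quad e\in S\subseteq M.$$

We assume throughout that every $(P_S)$ has a unique optimal solution $x^S$. Put $V_S=\{e\in M: g_e(x^S)<0\}$.

A *basis* of $S$ is a minimal subset $B\subseteq S$ with $x^B=x^S$. The *combinatorial dimension* of $(P)$ is the largest size of a basis of any set. It is at most $d$ exactly when every $S$ has a subset of size at most $d$ with the same solution. By Helly's theorem it never exceeds $n$.

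A *reduction method of width $s$* is given $M$ and a bound $d$ on the combinatorial dimension. It repeatedly chooses a set $S$ with $|S|\le s$ and is told $x^S$, $f(x^S)$ and all the values $g_e(x^S)$. It *succeeds* when $V_S=\emptyset$, for then $x^S$ solves $(P)$.

The method learns about the program in no other way, but its choices are unrestricted. It may use chance, unlimited computation and the whole history. It may drop active constraints, add satisfied ones and return to earlier subproblems. In particular, the procedure of [11] is covered, with any rule for adding constraints, for as long as its subproblems have at most $s$ constraints.

We use two known results. Both hold without any assumption of nondegeneracy [8].

(A) *Clarkson's method* [3, 9]. There is a reduction method of width $6d^2$ that succeeds after an expected $O(d\log m)$ subproblems.

(B) *The sampling lemma* [3, 10]. Let $W$ and $W'$ be disjoint subsets of $M$, and let $R$ be a uniformly random subset of $W'$ of fixed size $p<|W'|$. The expected size of $V_{W\cup R}\cap W'$ is at most $d(|W'|-p)/(p+1)$.

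The following observation is also Clarkson's.

**Lemma 1.1:** Let $S\subseteq H$, and let $B$ be a basis of $H$. If $V_S$ meets $H$, then it meets $B$.

**Proof:** Suppose that $V_S$ misses $B$. Then $x^S$ is feasible in $(P_B)$, and $f(x^S)\ge f(x^H)=f(x^B)$. Uniqueness gives $x^S=x^B=x^H$, so $V_S$ misses $H$. ∎

To work below width $6d^2$ we apply Clarkson's idea of accumulating violated constraints recursively, removing only a few constraints at each level. Let $s\ge5d$. The following procedure finds $x^H$ for any set $H$ of size $h\le6d^2$.

**The Recursive Procedure**

Step 0: If $h\le s$, solve $(P_H)$ and return its solution. Otherwise put $k=\lfloor h^2/(24d^2)\rfloor$ and $W=\emptyset$.

Step 1: Choose a uniformly random $k$-element subset $U$ of $H-W$. Find $x^{H-U}$ recursively, and put $V=V_{H-U}\cap H$.

Step 2: If $V=\emptyset$, return $x^{H-U}$. If $|V|\le8dk/h$, replace $W$ by $W\cup V$. Go to Step 1.

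Since $5d<h\le6d^2$ whenever Step 1 is reached, we have $k\ge1$ and $h^2/(48d^2)\le k\le h/4$.

Fix a basis of $H$. The set $V$ lies in $U$ and is therefore disjoint from $W$. By Lemma 1.1, every enlargement of $W$ adds a new member of the basis. There are thus at most $d$ enlargements, and $|W|\le8d^2k/h\le h/3$ throughout.

By (B), the expected size of $V$ is at most $dk/(2h/3-h/4)\le4dk/h$. Each execution of Step 2 therefore returns or enlarges $W$ with probability at least $1/2$. The expected number of recursive calls is at most $2d+2$.

At each level the reciprocal of the size increases by

$$\frac1{h-k}-\frac1h\ \ge\ \frac{k}{h^2}\ \ge\ \frac1{48d^2},$$

so the depth is at most $\lceil48d^2/s\rceil$. Using the procedure for the subproblems in (A), we obtain

**Theorem 1.1:** For $s\ge5d$ there is a reduction method of width $s$ whose expected number of subproblems, on every program of combinatorial dimension at most $d$, is at most

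$$(2d+2)^{\lceil48d^2/s\rceil}\cdot O(d\log m).$$

Thus for large $d$ any fixed fraction of $d^2$ is enough width for a polynomial bound.

## II. THE LOWER BOUND

We allow the method to work in *rounds*. In each round it submits several sets at once, chosen in the light of the earlier rounds.

**Theorem 2.1:** Let $2\le d\le s$, put

$$r=\left\lfloor\tfrac15\,(d^2/s)^{1/3}\right\rfloor,$$

and assume $r\ge\log_2d$. There is a random program $(P)$ with the following properties.

(a) It has at most $3s$ constraints. The objective and constraints are linear, and $X$ is a polytope. Every subproblem has a unique solution, which violates at most $d/2$ constraints. The combinatorial dimension is at most $d$.

(b) Every reduction method of width $s$ that solves at most $2^r$ subproblems per round needs at least $2^r$ rounds to succeed, with probability at least $1-2^{-r}$.

The distribution may be known to the method. By averaging, for each method there is a fixed program on which (b) holds.

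The idea is to divide the constraints into blocks, each of which drives a copy of a binary counter. A subproblem reveals only the position of the slowest counter. Certifying the position of any other counter takes very few constraints, which keeps the dimension small. A method can advance one counter to the end by imposing its whole block, but it cannot do this in all blocks at once. Finally, the counter is arranged so that probing it reveals essentially nothing beyond its next position.

Several ingredients have precedents. Binary counters are common in lower bounds for pivot rules, as in [6]. Covering families with graded parameters are used in [4] to bound diameters from below. Revealing one hidden object per round is the device of Nemirovski [15]. We have not compared our construction with that of [5].

### Programs from Lists of Sets

The first lemma is a polyhedral form of the concrete LP-type problems of [8]. Write $\mathbf 1_V\in R^M$ for the indicator vector of $V\subseteq M$.

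**Lemma 2.1:** Suppose we are given a finite list of subsets of $M$ that includes the empty set, with distinct integer labels. Represent the set $V$ with label $c$ by the point $(-\mathbf 1_V,-c)$, and let $X$ be the convex hull of these points. For $x=(y,z)\in X$ put $f(x)=z$ and $g_e(x)=y_e$. Then $(P_S)$ has a unique solution. It represents the listed set of least label that is disjoint from $S$, and this set is $V_S$.

**Proof:** All the generating points have $y\le0$. A convex combination of them therefore satisfies $y_e\ge0$ for all $e\in S$ exactly when it uses only sets disjoint from $S$. Among such combinations, $z$ is maximized only by the point of least label. ∎

### The Counter

Put

$$u=\lfloor d/2\rfloor,\qquad L=\lceil2s/u\rceil,\qquad a=8r^2,\qquad N=2^r-1,\qquad Q=\{1,\dots,u\}.$$

Since $u\ge d/3$ and $s\ge d$, we have $L\le7s/d$. Together with $125r^3\le d^2/s\le d$, this gives

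$$Lu\le3s,\qquad Lra\le d/2,\qquad u\ge2r+1. \tag{1}$$

Call the integers $1,\dots,N$ *stages*. A stage $t$ has *level* $j$ if it is an odd multiple of $2^{j-1}$, so that $1\le j\le r$. Its *parent* is then $t-2^{j-1}$, obtained by erasing the last binary one of $t$. The *chain* of $t$ consists of $t$, its parent, the parent of that, and so on, stopping before 0. It has at most $r$ members, none larger than $t$.

Define the densities

$$q_j=2^{j/r-1},\qquad j=0,\dots,r,$$

which increase from $q_0=1/2$ to $q_r=1$. Give each stage of level $j$ a collection of $\lceil2u\,q_j^{-a}\rceil$ *keys*. A key is the set of outcomes of $a$ independent uniform draws from $Q$. All keys are drawn independently.

A set $G\subseteq Q$ *opens* a stage if it contains one of that stage's keys. It *passes* a stage if it opens every member of the chain. Its *progress* $p(G)$ is the largest stage that it passes, or 0 if there is none. Progress is nondecreasing under inclusion, and $p(Q)=N$.

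### The Program

Let $M=\{1,\dots,L\}\times Q$. The *blocks* of a set $S\subseteq M$ are

$$S_i=\{e\in Q:(i,e)\in S\},\qquad i=1,\dots,L.$$

For each $i$, and each $G\subseteq Q$ with $p(G)<N$, list the set $\{i\}\times(Q-G)$ with label $c(p(G),i,G)$, where

$$c(t,i,G)=(tL+i)\,2^u+\sum_{e\in G}2^{e-1}.$$

List also the empty set, with the larger label $(NL+1)2^u$. Let $(P)$ be the program of Lemma 2.1. The function $c$ orders triples lexicographically, and it does not depend on the keys.

**Lemma 2.2:** Given $S$, let $t=\min_i p(S_i)$, and let $i$ be the first index attaining the minimum. If $t=N$, then $x^S$ represents the empty set. If $t<N$, it represents the nonempty set $\{i\}\times(Q-S_i)$ with label $c(t,i,S_i)$. The combinatorial dimension of $(P)$ is at most $d$.

**Proof:** A listed set $\{j\}\times(Q-G)$ is disjoint from $S$ exactly when $G\supseteq S_j$. If $p(S_j)=N$, no such set is listed. Otherwise the least label for this $j$ belongs to $G=S_j$, because both the progress and the binary sum are nondecreasing in $G$. Minimizing over $j$ gives the stated solution. If $t<N$, then $S_i\ne Q$ because $p(Q)=N$.

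Now form $B\subseteq S$ as follows. In each block $S_j$ with positive progress, retain one key for each stage in the chain of $p(S_j)$. If $t<N$, retain in addition all of $S_i$. Then $p(B_j)=p(S_j)$ for every $j$, and $B_i=S_i$ when $t<N$. Hence $x^B=x^S$. By (1),

$$|B|\le Lra+u\le d.\qquad∎$$

Call the keys *complete* if, for every $j$, each set $G\subseteq Q$ with $|G|\ge q_ju$ opens every stage of level $j$. Such a set then opens every stage of lower level as well. Say that $G$ opens a stage of level $j$ *by accident* if it opens the stage and $|G|\le q_{j-1}u$.

**Lemma 2.3:** The keys are complete with probability at least $1-2^{-r-1}$. A fixed set opens a fixed stage by accident with probability at most $3u\,2^{-8r}$.

**Proof:** A key lies in $G$ with probability $(|G|/u)^a$. If $|G|\ge q_ju$, the probability that $G$ contains no key of a given stage of level $j$ is therefore at most $e^{-2u}$. Summing over all sets and stages bounds the probability of incompleteness by

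$$2^{u+r}e^{-2u}\le2^{r-u}\le2^{-r-1}.$$

A stage of level $j$ has at most $3u\,q_j^{-a}$ keys. If $|G|\le q_{j-1}u$, the probability that $G$ contains one of them is at most

$$3u\,(q_{j-1}/q_j)^a=3u\,2^{-a/r}=3u\,2^{-8r}.\qquad∎$$

The next lemma is the central property of the counter. Except by accident, a set cannot pass a later stage while avoiding an earlier one.

**Lemma 2.4:** Let the keys be complete, and let $t$ be a stage. Suppose that $G$ opens none of the stages $t,\dots,N$ by accident. If $p(G)\ge t$, then $G$ passes $t$ itself, and $|G|>u/2$.

**Proof:** Let $k$ be the least stage not smaller than $t$ that $G$ passes, and let $j$ be its level. Since $G$ opens $k$, and not by accident,

$$|G|>q_{j-1}u\ge u/2.$$

Let $k'=k-2^{j-1}$ be the parent of $k$. Either $k'=0$ or $G$ passes $k'$, so $k'<t$ by the choice of $k$.

Suppose that $t<k$. Then $t=k'+\delta$ with $0<\delta<2^{j-1}$, and $k'$ is a multiple of $2^j$. The chain of $t$ therefore consists of stages of level at most $j-1$, followed by the chain of $k'$, which is empty if $k'=0$. The former stages are opened by completeness. The latter are opened because they lie in the chain of $k$. Thus $G$ passes $t$, contrary to the choice of $k$. Hence $k=t$. ∎

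**Proof of Th. 2.1:** Part (a) follows from (1) and Lemmas 2.1 and 2.2. For part (b), fix the random choices of the method.

Let $p_t(G)$ be the largest stage not exceeding $t$ that $G$ passes, or 0 if there is none. It depends only on the keys of stages $1,\dots,t$. Consider a *simulated run* of at most $N$ rounds, in which the sets submitted in round $t$ are answered by the formula of Lemma 2.2 with $p_t$ in place of $p$. The simulation ends early if the method stops or has no next move.

The sets submitted in round $t$ of the simulation depend only on the keys of stages before $t$. They are thus independent of the keys of stages $t,\dots,N$. Call the simulation *spoiled* if, for some $t$, a block of a set submitted in round $t$ opens one of the stages $t,\dots,N$ by accident.

There are at most $2^r$ rounds, $2^r$ sets per round, $L$ blocks per set and $2^r$ stages. By Lemma 2.3 and (1), the simulation is spoiled with probability at most

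$$2^{3r}L\cdot3u\,2^{-8r}\ \le\ 9s\,2^{-5r}\ \le\ d^2\,2^{-5r}\ \le\ 2^{-3r}.$$

Here we used $s\le d^2/125$ and $d\le2^r$. With probability at least $1-2^{-r}$, therefore, the keys are complete and the simulation is not spoiled. Assume that this is so.

Let $S$ be submitted in round $t$. If $p(S_i)<t$, then $p_t(S_i)=p(S_i)$. If $p(S_i)\ge t$, then Lemma 2.4 gives $p_t(S_i)=t$. Thus

$$p_t(S_i)=\min\{p(S_i),t\}\qquad\text{for every }i.$$

Since $|S|\le s\le Lu/2$, some block of $S$ has at most $u/2$ elements. By Lemma 2.4 its progress is less than $t$. It follows that $p$ and $p_t$ have the same minimum over the blocks, that this minimum is less than $t\le N$, and that it is attained at the same indices.

By Lemma 2.2 the simulated answer is the true solution $x^S$, and $V_S\ne\emptyset$. By induction on $t$ the true run coincides with the simulation, and it does not succeed in any of its first $N=2^r-1$ rounds. ∎

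Theorems 1.1 and 2.1 locate the least width that permits a polynomial bound to within a factor of order $\log^3d$.

**Corollary 2.1:** Consider programs of combinatorial dimension at most $d$, as $d\to\infty$, and fix $0<\epsilon\le1$.

(a) At width $\epsilon d^2$, an expected $d^{O(1/\epsilon)}\log m$ subproblems suffice.

(b) At width $o(d^2/\log^3d)$, no method has an expected number of subproblems bounded by a polynomial in $d$ and $m$.

(c) At width $d^{2-\epsilon}$, every method needs $2^{\Omega(d^{\epsilon/3})}$ subproblems in expectation on some program.

**Proof:** Part (a) is Theorem 1.1. In (b) we may assume $s\ge d$, since raising the width only helps the method. In both (b) and (c) we have $r/\log d\to\infty$ and $m\le3d^2$, so Theorem 2.1 applies. ∎

## III. RELATION TO OTHER PROCEDURES

Many algorithms ask for a basis of the current subproblem. One can be found with $|S|$ further subproblems: examine the members of $S$ in a fixed order, and discard each one whose removal leaves the solution unchanged. In this section bases are computed in that way.

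### LP-Type Algorithms

An LP-type problem [13, 17] is a function $w$ on the subsets of $M$ with two properties. It is nondecreasing under inclusion. Further, if $S\subseteq S'$ and $w(S)=w(S')$, then a constraint increases $w(S)$ exactly when it increases $w(S')$.

The function $w(S)=-f(x^S)$ has both properties, because nested sets of equal value have the same solution. Its bases are those defined in section I.

An algorithm for such a problem must find a basis of $M$. It uses two primitive operations on a basis $B$ and a constraint $e$: testing whether $e\in V_B$, and computing a basis of $B\cup\{e\}$.

**Corollary 3.1:** Every randomized algorithm that has access to an LP-type problem only through these primitives needs $2^{\Omega(d^{1/3})}$ of them, in expectation, on some problem with $O(d)$ constraints and combinatorial dimension at most $d$. This remains true if it may also evaluate $w$ on arbitrary sets of at most $d+1$ constraints.

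**Proof:** Each operation can be carried out with at most $d+2$ subproblems of at most $d+1$ constraints. One more subproblem, on the basis that is output, makes the resulting reduction method succeed. Apply Theorem 2.1 with $s=d+1$. ∎

The known subexponential algorithms [7, 9, 13] use $2^{O(\sqrt{d\log d})}$ operations on problems of this size. The axioms alone therefore admit neither a polynomial nor a quasi-polynomial replacement for them.

### Discarding Old Constraints

Suppose that one starts from $S=\emptyset$, adds every violated constraint, and deletes nothing. By Lemma 1.1 this succeeds within $d+1$ subproblems.

In practice, constraints that have not been useful recently are discarded. Say that a method has *memory* $\tau$ if each of its subproblems uses only constraints taken from the bases and violated sets of at most $\tau$ earlier subproblems. It may choose those earlier subproblems freely, and no other limit is placed on its width. The method just described has memory $d$.

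**Corollary 3.2:** If $1\le\tau=o(d/\log^3d)$, every randomized method with memory $\tau$ needs $2^{\Omega((d/\tau)^{1/3})}$ subproblems, in expectation, on some program of combinatorial dimension at most $d$.

**Proof:** Take the programs of Theorem 2.1 with $s=2\tau d$. Their bases have at most $d$ members and their violated sets at most $d/2$, so on these programs the method has width at most $s$. Computing the bases multiplies the number of subproblems by at most $s+1$, and this factor is $2^{o(r)}$. ∎

### Wider Subproblems

Above the threshold, the number of subproblems can fall only slowly with the width. The following elementary example shows this.

**Theorem 3.1:** Let $d,h,s\ge1$ and $b=2dhs$. There is a random program with $m=db^h$ constraints and combinatorial dimension at most $d$ on which every reduction method of width $s$ needs more than $dh$ subproblems with probability at least $1/2$.

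**Proof:** Divide $M$ into $d$ parts of size $b^h$. In each part choose sets $Y_0\supset Y_1\supset\dots\supset Y_h$, where $Y_0$ is the whole part and $Y_j$ is a uniformly random subset of $Y_{j-1}$ of size $b^{h-j}$. List $Y_1,\dots,Y_h$ for the first part, then for the second, and so on, with labels $1,\dots,dh$. Put the empty set last and apply Lemma 2.1.

From each part that $S$ meets, retain one member of $S$ lying as deep as possible in the chain. The retained set meets the same listed sets as $S$, so the dimension is at most $d$.

Simulate the method, answering its $t$-th subproblem from the first $t$ listed sets, and stopping if the submitted set meets all of them. That set depends only on the first $t-1$ listed sets, so it meets the $t$-th with probability at most $s/b$. With probability at least $1-dhs/b=1/2$, this happens for no $t\le dh$. All the simulated answers are then correct, and none has an empty violated set. ∎

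Here $h=\log(m/d)/\log b$. For widths polynomial in $d$ and $\log m$, the count in (A) is thus optimal on these programs to within a factor $O(\log(d\log m))$.

## IV. DISCUSSION

Among reduction methods that rely only on a bound for the combinatorial dimension, Clarkson's is optimal up to logarithmic factors in both the size and the number of its subproblems. Three limits of this conclusion should be kept in view.

First, the programs of section II have $m+1$ variables. We have not shown that width nearly $n^2$ is necessary for concave programs in $n$ variables. What follows is that a polynomial method of width $n^{2-\epsilon}$, if one exists, must use more of the geometry of $R^n$ than the inequality $d\le n$.

Second, the programs are highly degenerate. A subproblem may have many bases, and every satisfied constraint holds with equality. The deletion rule of [11] would therefore remove nothing from them, and Theorem 2.1 shows that no other rule keeps the subproblems both small and few. Degeneracy does not affect (A), and it cannot in general be removed from an LP-type problem without raising the dimension [14]. Whether the same threshold holds for nondegenerate programs remains open.

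Third, the bound concerns methods that see $X$ only through subproblems formed from the original constraints. It does not apply to methods that aggregate constraints, alter the objective, or inspect a description of $X$. In particular it says nothing about the complexity of explicitly given linear programs.

There is also a gap in the rate of growth below the threshold. With $K=d^2/s$, and apart from the factor $\log m$, the logarithm of the best possible number of subproblems lies between constant multiples of $K^{1/3}$ and $K\log d$ wherever both Theorem 1.1 and Theorem 2.1 apply. We do not know the correct power of $K$.
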